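\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb,latexsym}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\baselineskip=17pt

\title[The risk-sensitive vanishing discount limit]{Sharp bounds for the vanishing discount limit in risk-sensitive control of continuous time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the discounted and average risk-sensitive costs of a controlled continuous time Markov chain on a countable state space. The rates are bounded, the cost lies in $[0,1]$, and the chain is irreducible and satisfies a simultaneous Doeblin condition with rate $\delta$. Let $V_\alpha(\theta)$ and $\rho(\theta)$ be the two optimal costs for the risk parameter $\theta>0$. For every $\theta$, the limit points of $\alpha\theta V_\alpha(\theta)$ as $\alpha\to0$ lie between $\int_0^\theta\rho$ and the least supersolution of a nonlocal equation involving only $\rho$ and $\delta$. Both bounds are best possible for every $\rho$ and $\delta$, up to an arbitrarily small perturbation of $\rho$. They coincide if $s^2\rho'(s)\le\delta$ on $(0,\theta)$, and in particular under the small cost condition $\theta\le\delta$. For every $\theta>\delta$ we construct an uncontrolled chain for which $\alpha V_\alpha(\theta)$ has no limit, and a model in which the discount optimal initial action fails to be average optimal for all small $\alpha$.
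\end{abstract}

\maketitle

\section{\textbf{Introduction and Preliminaries}}

A risk-sensitive controller ranks a random cost $X$ by its certainty equivalent $\theta^{-1}\log\E e^{\theta X}$, where $\theta>0$ measures aversion to risk. Over an infinite horizon one may either discount the cost or average it. In the risk neutral theory these two criteria are tied together by the vanishing discount method. For uniformly recurrent chains with bounded cost, $\alpha$ times the $\alpha$-discounted value tends to the optimal average cost, and limits of discount optimal controls are average optimal \cite{GH}. In the risk-sensitive theory the link is less clear. A controller who discounts at rate $\alpha$ faces the risk parameter $\theta e^{-\alpha t}$ at time $t$. Thus the discounted problem passes slowly through all the parameters below $\theta$. If the chain had time to settle down at each of them, one would expect
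\begin{equation}\label{formula}
\lim_{\alpha\to0}\alpha V_\alpha(\theta,i)=\frac1\theta\int_0^\theta\rho(s)\,ds\,,
\end{equation}
where $V_\alpha$ is the discounted value and $\rho(s)$ is the optimal average cost for the parameter $s$.

The average criterion goes back to \cite{HM}; see \cite{BB} for a survey and \cite{CS} for early work on the discounted criterion. Ghosh and Saha \cite{GS} studied both criteria for continuous time chains. They obtained an average optimal control under a Lyapunov condition with rate $\delta$, a uniform bound on mean return times, and the small cost condition $\theta\|c\|<\delta$. They also observed that the vanishing discount approach appears not to work. Each criterion is by now well understood on its own; see \cite{Zhang}, \cite{GL} for the discounted cost and \cite{KP}, \cite{BP} for the average cost. In discrete time, under a simultaneous Doeblin condition, the average cost optimality equation can fail for large $\theta$ \cite{CF}, but an optimal stationary control exists for every $\theta$ if the chain is irreducible \cite{Cav}. The results known to us on the passage from one criterion to the other need a small risk parameter, a finite communicating state space, or mixing conditions \cite{DS}, \cite{CH}, \cite{BPS1}, \cite{BPS2}. The approximation used in \cite{Jas} concerns a different, recursively discounted, operator.

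In this paper we determine, for every $\theta$, how much the average cost problem says about the vanishing discount limit. We assume \textbf{(A1)}--\textbf{(A5)} below: bounded rates, cost in $[0,1]$, irreducibility, and a simultaneous Doeblin condition with rate $\delta$. Our results are the following.
\begin{enumerate}
\item The right side of \eqref{formula} is a lower bound for all limit points. An upper bound is $\bar\chi(\theta)/\theta$, where $\bar\chi$ is the least supersolution of a nonlocal equation determined by $\rho$ and $\delta$ (Theorem \ref{bounds}).
\item Neither bound can be improved. Given $\delta$ and any curve $\rho$ with two obviously necessary monotonicity properties, there is a model whose average cost is arbitrarily close to $\rho$, and whose lower and upper limits are arbitrarily close to the two bounds (Theorem \ref{sharp}).
\item Formula \eqref{formula} holds if $s^2\rho'(s)\le\delta$ on $(0,\theta)$. When $\rho(s)$ and $s(1-\rho(s))$ are strictly increasing, this condition is also necessary for the two bounds to agree (Proposition \ref{explicit}).
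\item The small cost condition of \cite{GS} is the exact threshold. Formula \eqref{formula} holds for $\theta\le\delta$. For each $\theta>\delta$ the limit can fail to exist, and the vanishing discount method can select a control which is not average optimal (Theorem \ref{threshold}).
\end{enumerate}
The failure is caused by excursions away from a reference state which last for a time of order $1/\alpha$. The risk parameter changes appreciably during such an excursion, and the average criterion cannot see this.

We now describe the model. The state space $S$ is finite or countable and contains a state $0$. At the state $i$ the action $u$ is chosen from a compact metric space $U_i$. The chain then jumps to $j\ne i$ at the rate $\lambda_{ij}(u)\ge0$, and cost is incurred at the rate $c(i,u)$. Put $\lambda_{ii}=-\sum_{j\ne i}\lambda_{ij}$ and $\Lambda^uf(i)=\sum_j\lambda_{ij}(u)f(j)$. Let $B(S)$ be the space of bounded functions on $S$ with the supremum norm. We assume the following.

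\noindent\textbf{(A1)} The functions $\lambda_{ij}$ and $c(i,\cdot)$ are continuous, and $0\le c\le1$.

\noindent\textbf{(A2)} $-\lambda_{ii}(u)\le M<\infty$ for all $i$ and $u$.

\noindent\textbf{(A3)} For each $i$ the series defining $\lambda_{ii}$ converges uniformly on $U_i$.

\noindent\textbf{(A4)} The chain is irreducible under every stationary control.

\noindent\textbf{(A5)} There are $\delta>0$ and a bounded function $Z\ge1$ such that $\Lambda^uZ(i)\le-\delta Z(i)$ for all $i\ne0$ and $u\in U_i$.

\noindent The restriction $0\le c\le1$ is a normalisation. For a general bounded cost one multiplies $\theta$ by the span of $c$. As in \cite{GS}, the admissible controls are the Markov controls $U_t=\mathbf{u}(t,X_{t-})$, with $\mathbf u(\cdot,i)$ measurable and $U_i$-valued. A control is stationary if $\mathbf u$ does not depend on $t$. We write $c_t=c(X_t,U_t)$ and $\tau_0=\inf\{t\ge0:X_t=0\}$.

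We use Dynkin's formula in the following form. Let $f(t,i)\ge0$ be locally Lipschitz in $t$, let $g$ be bounded, and suppose that $\partial_tf+\Lambda^uf+gf\le0$ along a given control. Then $\exp(\int_0^tg)f(t,X_t)$ is a supermartingale. For unbounded $f$ this follows by stopping at exit times from finite sets and applying Fatou's lemma. If the inequality holds only for $i\neq0$, the conclusion holds up to $\tau_0$. For bounded $f$, the reverse inequality gives a submartingale.

Assumption \textbf{(A5)} gives $\E_i\tau_0\le\|Z\|/\delta$ under every control. Conversely, suppose that $\E_i\tau_0\le B$ for all $i$ and all stationary controls, which is the return time assumption of \cite{GS}. Let $m(i)$ be the maximum of $\E_i\int_0^{\tau_0}e^{-t/(2B)}dt$. This discounted problem has a stationary optimal control, so $m\le B$, and its optimality equation gives $\Lambda^um\le-1/2$ off $0$. Hence \textbf{(A5)} holds with $Z=1+m$ and $\delta=1/(2+2B)$.

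Throughout we fix an arbitrary $\Theta>0$ and consider risk parameters in $(0,\Theta]$.

\noindent\textbf{Discounted Cost Problem:} For $\alpha>0$ let
$$W_\alpha(\theta,i)=\inf_{\mathbf u}\E_i^{\mathbf u}\exp\Bigl(\theta\int_0^\infty e^{-\alpha t}c_t\,dt\Bigr),\qquad V_\alpha(\theta,i)=\frac1\theta\log W_\alpha(\theta,i)\,.$$
\textbf{Average Cost Problem:} Let
$$\rho(\theta)=\inf_{\mathbf u}\limsup_{T\to\infty}\frac1{\theta T}\log\E_i^{\mathbf u}\exp\Bigl(\theta\int_0^Tc_t\,dt\Bigr).$$
We shall see that this does not depend on $i$.

The paper is organised as follows. Sections 2 and 3 collect what we need about the two criteria. This material is essentially known, and we include short proofs. In Section 4 we prove the two bounds and find when they agree. In Section 5 we construct the models which show that they are sharp. Section 6 contains some closing remarks.

\section{\textbf{Discounted Cost Case}}

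Let $\cL$ be the set of functions $\chi$ on $[0,\Theta]$ such that $\chi(0)=0$ and $0\le\chi(r)-\chi(r')\le r-r'$ for $r'\le r$. It is compact under uniform convergence. Put
$$\psi_\alpha(\theta,i)=\alpha\log W_\alpha(\theta,i)=\alpha\theta V_\alpha(\theta,i),\qquad\psi_\alpha(\theta)=\psi_\alpha(\theta,0)\,.$$
Since $0\le\alpha\int_0^\infty e^{-\alpha t}c_t\,dt\le1$, we have $\psi_\alpha(\cdot,i)\in\cL$. For $w\in B(S)$ define
$$F_\theta w(i)=\min_{u\in U_i}\bigl[\theta c(i,u)w(i)+\Lambda^uw(i)\bigr].$$
When the initial risk parameter is $\theta$ we write $x_t=\theta e^{-\alpha t}$ and $A_t=\int_0^tx_\xi c_\xi\,d\xi$.

\begin{prop}\label{hjb}
Assume \textbf{(A1)}--\textbf{(A3)}. The map $\theta\mapsto W_\alpha(\theta,\cdot)\in B(S)$ is continuously differentiable and
\begin{equation}\label{HJB}
\alpha\theta\,\partial_\theta W_\alpha=F_\theta W_\alpha\,.
\end{equation}
Under every control $e^{A_t}W_\alpha(x_t,X_t)$ is a bounded submartingale. Let $\mathbf u^*_\alpha(\theta,i)$ be a measurable minimiser in \eqref{HJB}. Under $U_t=\mathbf u^*_\alpha(x_t,X_{t-})$ this process is a martingale, and this control is optimal.
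\end{prop}

\begin{proof}
We follow the limiting procedure of \cite{GS}. The operator $F_\theta$ is Lipschitz on $B(S)$, so \eqref{HJB} has a solution $W^\epsilon$ on $[\epsilon,\Theta]$ with $W^\epsilon(\epsilon,\cdot)=1$. By Dynkin's formula $W^\epsilon(\theta,i)=\inf_{\mathbf u}\E_i^{\mathbf u}e^{A_T}$, where $x_T=\epsilon$. Hence $W^\epsilon\le W_\alpha\le e^{\epsilon/\alpha}W^\epsilon$. Thus $W^\epsilon\to W_\alpha$ uniformly in $i$, and we can pass to the limit in the integral form of \eqref{HJB}. The other assertions follow from Dynkin's formula, because $W_\alpha(x_t,\cdot)\to1$ uniformly as $t\to\infty$.
\end{proof}

\begin{lem}\label{ratio}
Assume \textbf{(A1)}--\textbf{(A5)}. There are positive finite constants $K$ and $K_i$, independent of $\alpha$ and $\theta\in(0,\Theta]$, such that
$$K^{-1}\le W_\alpha(\theta,i)/W_\alpha(\theta,0)\le K_i\,.$$
\end{lem}

\begin{proof}
Since $\psi_\alpha\in\cL$, we have $W_\alpha(x_t,0)\ge e^{-\theta t}W_\alpha(\theta,0)$. Stopping the martingale of Proposition \ref{hjb} at $\tau_0$ and using Jensen's inequality, we get the lower bound with $K=\exp(\Theta\|Z\|/\delta)$.

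Next, the left side of \eqref{HJB} is at most $\theta W_\alpha$. So any minimiser $u$ at $(\theta,i)$ satisfies
\begin{equation}\label{onejump}
\lambda_{ij}(u)W_\alpha(\theta,j)\le(M+\Theta)W_\alpha(\theta,i),\qquad j\ne i\,.
\end{equation}
Suppose that the ratio at some state $i$ tends to infinity along $(\alpha_n,\theta_n)$. We may assume that $\mathbf u^*_{\alpha_n}(\theta_n,\cdot)$ converges pointwise to a stationary control $v$. By \textbf{(A4)} there is a path from $0$ to $i$ with positive rates under $v$. Applying \eqref{onejump} along this path gives a contradiction.
\end{proof}

It is therefore enough to study $\psi_\alpha(\theta)$. By a \emph{discount limit} we mean a uniform limit of $\psi_{\alpha_n}$ on $[0,\Theta]$ along some sequence $\alpha_n\to0$. By compactness of $\cL$, the limit points of $\alpha\theta V_\alpha(\theta,i)$ are exactly the values at $\theta$ of the discount limits.

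\section{\textbf{Infinite Horizon Average Cost}}

The next result needs no restriction on the risk parameter. It is a continuous time counterpart of results in \cite{Cav}.

\begin{prop}\label{average}
Assume \textbf{(A1)}--\textbf{(A5)} and let $s>0$. There is a number $H(s)\in[0,s]$ with the following properties.

\noindent(i) For every $\lambda<H(s)$ there is $\varphi\in B(S)$ with $\inf\varphi>0$ and $F_s\varphi\ge\lambda\varphi$.

\noindent(ii) There are a stationary control $v_s$ and a finite function $h_s\ge Z$ such that $(\Lambda^{v_s}+sc)h_s\le H(s)h_s$.

\noindent Consequently $\rho(s)=H(s)/s$ for every initial state, and $v_s$ is optimal.
\end{prop}

\begin{proof}
Let $H$ be the supremum of those $\lambda$ for which a function as in (i) exists. For such a pair, Dynkin's formula gives
\begin{equation}\label{sub}
\E_i^{\mathbf u}\exp\Bigl(s\int_0^Tc_t\,dt\Bigr)\ge\frac{\inf\varphi}{\sup\varphi}\,e^{\lambda T}
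\end{equation}
for every control. Hence $H\le s$. The choice $\varphi=1$ shows that $H\ge0$.

Fix $\lambda\in(H,s+1)$ and put $\varphi_0=(Z(0)/Z)^p$ with $p=(s+1)/\delta$. By the convexity of $z\mapsto z^{-p}$ and \textbf{(A5)}, $\Lambda^u\varphi_0\ge p\delta\varphi_0$ off $0$. So $F_s\varphi_0\ge\lambda\varphi_0$ off $0$. Define
$$\varphi_{n+1}(0)=1,\qquad\varphi_{n+1}(i)=\frac{F_s\varphi_n(i)+M\varphi_n(i)}{M+\lambda}\quad(i\ne0).$$
The operator $F_s+M$ preserves order. Hence $(\varphi_n)$ is an increasing sequence of bounded functions with $F_s\varphi_n\ge\lambda\varphi_n$ off $0$. Since $\lambda>H$, we must have $F_s\varphi_n(0)<\lambda$. Thus $(F_s+M)\varphi_n\le(M+\lambda)\varphi_{n+1}$ at every state.

Let $f=\lim\varphi_n$, and let $v$ be a pointwise limit point of the minimisers in $F_s\varphi_n$. By Fatou's lemma,
\begin{equation}\label{fatou}
\sum_{j\ne i}\lambda_{ij}(v(i))f(j)+\bigl[M+\lambda_{ii}(v(i))+sc(i,v(i))\bigr]f(i)\le(M+\lambda)f(i)\,.
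\end{equation}
Now let $\lambda\downarrow H$ along a sequence for which $v$ and $f$ converge pointwise, the latter in $[0,\infty]$. By Fatou's lemma again, the limits satisfy \eqref{fatou} with $\lambda=H$, and $f(0)=1$, $f\ge\varphi_0$. By \eqref{fatou} and \textbf{(A4)}, $f$ is finite everywhere. A large multiple of $f$ gives (ii).

By (ii), $\E_i^{v_s}\exp(s\int_0^Tc_t\,dt)\le h_s(i)e^{HT}$. Together with \eqref{sub} this proves the last assertion.
\end{proof}

Put
$$\kappa(s)=s-H(s)=s(1-\rho(s)).$$
By Jensen's inequality $\rho$ is nondecreasing. Since $c\le1$, we have $H(s)-H(s')\le s-s'$ for $s'<s$, so $\kappa$ is nondecreasing too. We set $\rho(0)=\rho(0+)$.

We call a continuous function $\rho:[0,\Theta]\to[0,1]$ an \emph{admissible curve} if both $\rho$ and $\kappa(s)=s(1-\rho(s))$ are nondecreasing. For such a curve $\kappa$ is $1$-Lipschitz, $\rho$ is locally Lipschitz on $(0,\Theta]$, and
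\begin{equation}\label{slope}
s^2\rho'(s)\le\kappa(s)\le s\quad\text{a.e.}
\end{equation}

\section{\textbf{Vanishing Discount}}

Let $\rho$ be an admissible curve. For $s\in[0,\Theta]$ and $x\in(0,\Theta]$ define
\begin{equation}\label{ab}
a_s(x)=1-\frac{\kappa(s)}{\max\{x,s\}},\qquad b_s(x)=a_s(x)-\delta\Bigl(\frac1x-\frac1s\Bigr)^+,
\end{equation}
so that $a_0=b_0=1$. These functions are jointly continuous, and
\begin{equation}\label{abprop}
a_s(x)=\max\{\rho(s),b_s(x)\}\ge\rho(x),\qquad a_x(x)=\rho(x)\,.
\end{equation}

We first explain the idea. If we know only that $v_s$ has average cost $\rho(s)$ for the parameter $s$, then $a_s(x)$ is the most it can cost for the parameter $x$. While the chain stays away from $0$, assumption \textbf{(A5)} lowers this to $b_s(x)$. Suppose that the controller is at $0$, the current parameter is $r$, and $v_s$ is chosen. The chain may keep returning to $0$, in which case the choice can be revised at once. It may also leave on a long excursion, during which the parameter falls to some $r'<r$. An upper bound must allow for both possibilities.

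This suggests the following definition. For $\chi\in\cL$ and $r\in(0,\Theta]$, we call $s\in[0,\Theta]$ \emph{safe for $\chi$ at $r$} if
\begin{equation}\label{safe}
\chi(r)-\chi(r')\ge\int_{r'}^rb_s(x)\,dx\qquad\text{for all }0<r'<r\,.
\end{equation}
Let
$$R_\chi(r)=\min\{\rho(s):s\text{ is safe for }\chi\text{ at }r\},\qquad\min\emptyset=\infty\,.$$
We call $\chi\in\cL$ a \emph{supersolution} (of the nonlocal equation $\chi'=R_\chi$) if $\chi'\ge R_\chi$ a.e.

We will use the following consequence of Fatou's lemma twice:
\begin{equation}\label{fat2}
\chi_n\to\chi\text{ in }\cL\text{ and }\chi_n'\ge g_n\ge0\text{ a.e.}\quad\Longrightarrow\quad\chi'\ge\liminf g_n\text{ a.e.}
\end{equation}

\begin{lem}\label{super}
There is a least supersolution $\bar\chi$. If $\chi$ is a supersolution, then for every $r\in(0,\Theta]$ there is an $s$, safe for $\chi$ at $r$, such that
\begin{equation}\label{dini}
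\liminf_{r'\uparrow r}\frac{\chi(r)-\chi(r')}{r-r'}\ge a_s(r)\,.
\end{equation}
In particular $\chi'\ge\rho$ a.e.
\end{lem}

\begin{proof}
Condition \eqref{safe} is preserved under limits in $(\chi,r,s)$. Hence $R_\chi(r)$ is jointly lower semicontinuous in $(\chi,r)$. By \eqref{fat2} the supersolutions form a closed subset of $\cL$, and this set contains $\chi(r)=r$. It is also closed under minima. Indeed, on the set $\{\chi_1\le\chi_2\}$ the minimum has derivative $\chi_1'$ a.e., and a parameter which is safe for $\chi_1$ there is safe for the minimum. By compactness there is a least supersolution.

If $\chi$ is a supersolution, then $R_\chi\le1$ a.e., and hence everywhere by lower semicontinuity. Choose a safe $s$ with $\rho(s)=R_\chi(r)$. The left side of \eqref{dini} is at least $\rho(s)$ by lower semicontinuity of $R_\chi$, and at least $b_s(r)$ by \eqref{safe}. Now use \eqref{abprop}.
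\end{proof}

In the next two lemmas we assume \textbf{(A1)}--\textbf{(A5)}, and $\rho$ is the optimal average cost of the model.

\begin{lem}\label{lower}
Every discount limit $\psi$ satisfies $\psi'\ge\rho$ a.e.
\end{lem}

\begin{proof}
Let $r'<r$, $T=\alpha^{-1}\log(r/r')$ and $\lambda<H(r')$. Under the optimal control, Lemma \ref{ratio} and \eqref{sub} give
$$W_\alpha(r,0)=\E_0\bigl[e^{A_T}W_\alpha(r',X_T)\bigr]\ge K^{-1}W_\alpha(r',0)\,\E_0e^{r'\int_0^Tc_t\,dt}\ge K'e^{\lambda T}W_\alpha(r',0),$$
where $K'>0$ does not depend on $\alpha$. Hence $\psi(r)-\psi(r')\ge r'\rho(r')\log(r/r')$. Divide by $r-r'$ and let $r\downarrow r'$.
\end{proof}

\begin{lem}\label{upper}
For every discount limit $\psi$, every $s\in[0,\Theta]$ and $0<r_1<r\le\Theta$,
$$\psi(r)\le\int_{r_1}^ra_s(x)\,dx+\sup_{0<r'\le r_1}\Bigl[\psi(r')+\int_{r'}^{r_1}b_s(x)\,dx\Bigr].$$
\end{lem}

\begin{proof}
For $s=0$ this follows from $\psi\in\cL$. Let $s>0$, and write $v=v_s$, $h=h_s$. Put $x_t=re^{-\alpha t}$ and $\beta_t=\min\{1,x_t/s\}$. Let $g$ be either $1$ or $Z$, and put $f_t=h^{\beta_t}g^{1-\beta_t}$. Since $h\ge g\ge1$, the function $f_t$ is at least $1$ and is nonincreasing in $t$. Apply the weighted arithmetic-geometric mean inequality to the ratios $f_t(j)/f_t(i)$. This gives
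\begin{align*}
\frac{\Lambda^vf_t}{f_t}+x_tc&\le\beta_t\bigl(H(s)-sc\bigr)+x_tc+(1-\beta_t)\frac{\Lambda^vg}g\\
&\le x_ta_s(x_t)+(1-\beta_t)\frac{\Lambda^vg}g\,,
\end{align*}
where we used $x_t\ge\beta_ts$ and $c\le1$. For $g=1$ the right side equals $x_ta_s(x_t)$. For $g=Z$ it is at most $x_tb_s(x_t)$ off the state $0$.

Define $t_1$ by $x_{t_1}=r_1$, and let $\sigma=\inf\{t\ge t_1:X_t=0\}$. We use Dynkin's formula with $g=1$ on $[0,t_1]$, and with $g=Z$ on $[t_1,\sigma]$. The change of $g$ multiplies $f_{t_1}$ by at most $\|Z\|$. Since $x_t\,dt=-\alpha^{-1}dx_t$, we obtain
$$\E_0^v\exp\Bigl(A_\sigma-\frac1\alpha\int_{r_1}^ra_s-\frac1\alpha\int_{x_\sigma}^{r_1}b_s\Bigr)\le\|Z\|\,h(0)\,.$$
By Proposition \ref{hjb}, $W_\alpha(r,0)\le\E_0^v[e^{A_\sigma}W_\alpha(x_\sigma,0)]$. Therefore $\psi_\alpha$ satisfies the asserted inequality up to the additive error $\alpha\log(\|Z\|h(0))$. Let $\alpha\to0$.
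\end{proof}

We can now prove the main theorem of this section. The last step is a comparison argument of the kind used for viscosity solutions.

\begin{thm}\label{bounds}
Assume \textbf{(A1)}--\textbf{(A5)}. For all $\theta\in(0,\Theta]$ and $i\in S$,
$$\int_0^\theta\rho(s)\,ds\le\liminf_{\alpha\to0}\alpha\theta V_\alpha(\theta,i)\le\limsup_{\alpha\to0}\alpha\theta V_\alpha(\theta,i)\le\bar\chi(\theta)\,.$$
\end{thm}

\begin{proof}
The lower bound follows from Lemma \ref{lower}. Let $\psi$ be a discount limit, and write $\chi=\bar\chi$. Suppose that $\psi\le\chi$ fails. Then for some $\epsilon>0$ the function $\psi(x)-\chi(x)-\epsilon x$ attains a positive maximum at a point $r>0$. Thus
\begin{equation}\label{max}
\psi(r')-\chi(r')\le\psi(r)-\chi(r)-\epsilon(r-r'),\qquad r'\le r\,.
\end{equation}
Take $s$ as in Lemma \ref{super}. By \eqref{dini} there is $r_2\in(0,r)$ such that
$$\int_{r'}^ra_s\le\chi(r)-\chi(r')+\frac\epsilon2(r-r')\qquad\text{for }r_2\le r'\le r\,.$$
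Choose $r_1\in(r_2,r)$ with $\int_{r_1}^r(a_s-b_s)\le\epsilon(r-r_2)/2$. Then
$$\int_{r_1}^ra_s+\int_{r'}^{r_1}b_s\le\chi(r)-\chi(r')+\frac\epsilon2(r-r')\qquad\text{for all }0<r'\le r_1\,.$$
For $r'\ge r_2$ this follows from $b_s\le a_s$ and the choice of $r_2$. For $r'<r_2$ it follows from \eqref{safe} and the choice of $r_1$. Now Lemma \ref{upper} and \eqref{max} give $\psi(r)\le\psi(r)-\epsilon(r-r_1)/2$, which is a contradiction.
\end{proof}

Next we make the upper bound more explicit.

\begin{prop}\label{explicit}
Let $\rho$ be an admissible curve and $\theta\in(0,\Theta]$.

\noindent(i) If $s^2\rho'(s)\le\delta$ a.e. on $(0,\theta)$, then $\bar\chi(\theta)=\int_0^\theta\rho$.

\noindent(ii) If $\rho$ and $\kappa$ are strictly increasing on $[0,\Theta]$, the converse of (i) holds.

\noindent(iii) Let
$$\chi_0(\theta)=\theta-\max_{0<s\le\theta}\kappa(s)\Bigl(1+\log\frac\theta s\Bigr).$$
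Then $\bar\chi(\theta)\le\chi_0(\theta)\le\theta\rho(\theta)$. If $\delta<\theta$, then $\bar\chi(\theta)\ge\chi_0(\theta)-\delta(1+\log(\theta/\delta))$.
\end{prop}

\begin{proof}
Put $m(x)=\rho(x)+\delta/x$. The hypothesis of (i) says that $m$ is nonincreasing on $(0,\theta]$. Observe that
\begin{equation}\label{m}
\rho(x)-b_r(x)=m(x)-m(r),\qquad x\le r\,.
\end{equation}

(i) Define $\chi\in\cL$ by $\chi'=\rho$ on $(0,\theta)$ and $\chi'=a_\theta$ on $(\theta,\Theta)$. By \eqref{m}, $s=\min\{r,\theta\}$ is safe at $r$. Also $\chi'(r)\ge\rho(s)$. So $\chi$ is a supersolution and $\bar\chi(\theta)\le\int_0^\theta\rho$. The reverse inequality follows from Lemma \ref{super}.

(ii) If $\bar\chi(\theta)=\int_0^\theta\rho$, then $\bar\chi'=\rho$ on $(0,\theta)$ by Lemma \ref{super}. Strict monotonicity gives $a_s(r)>\rho(r)$ for $s\ne r$. So \eqref{dini} forces $s=r$ to be safe at each $r\le\theta$. By \eqref{m}, $\int_{r'}^r(m(x)-m(r))\,dx\ge0$ for all $r'<r\le\theta$. Suppose that $m(r')<m(r'')$ for some $r'<r''\le\theta$. Taking $r$ to be a maximiser of $m$ on $[r',r'']$, we get a contradiction.

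(iii) For each $s$ the function $r\mapsto\int_0^ra_s$ is a supersolution, by \eqref{abprop}. Its value at $\theta$ is $\theta-\kappa(s)(1+\log(\theta/s))$ for $s\le\theta$, and $\theta\rho(s)$ for $s\ge\theta$. Hence $\chi_0(\theta)=\min_s\int_0^\theta a_s$, and the upper bounds follow. For the lower bound take $s$ safe for $\bar\chi$ at $\theta$, and put $r'=\delta$ in \eqref{safe}. Then use $a_s\le1$ and $a_s-b_s\le\delta/x$.
\end{proof}

In view of \eqref{slope}, the following is now immediate.

\begin{cor}\label{taub}
Under \textbf{(A1)}--\textbf{(A5)}, formula \eqref{formula} holds whenever $s^2\rho'(s)\le\delta$ a.e. on $(0,\theta)$. In particular it holds for $\theta\le\delta$.
\end{cor}

The Lyapunov function in \cite{GS} may be unbounded, and its rate may exceed the rate in \textbf{(A5)}. Part (b) of the next result covers this case, so \eqref{formula} holds under the hypotheses of the average cost theorem of \cite{GS}. Part (a) is needed in Section 5; compare \cite{CH} for discrete time.

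\begin{prop}\label{finite}
Assume \textbf{(A1)}--\textbf{(A5)}. Formula \eqref{formula} holds in each of the following cases.

\noindent(a) $S$ is finite.

\noindent(b) There are a function $Z_1\ge1$ and constants $\delta_1\ge\kappa(\theta)$ and $b>0$ such that $\Lambda^uZ_1\le-\delta_1Z_1+b1_{\{0\}}$ for all $u$.
\end{prop}

\begin{proof}
Let $\psi=\lim\psi_{\alpha_n}$, $0<r_1<r\le\theta$ and $\epsilon>0$. We claim that there is $w\ge1$ such that
$$(\Lambda^{v_r}+rc)w\le(H(r)+\epsilon)w,\qquad\limsup_n\alpha_n\log\sup_j\frac{W_{\alpha_n}(r_1,j)}{w(j)}\le\psi(r_1)\,.$$
In case (a) take $w=h_r$ and use Lemma \ref{ratio}. In case (b) take $w=Z_1+(b/\epsilon)h_r$. The first inequality holds because $r-\delta_1\le H(r)$. For the second, apply Dynkin's formula to $Z_1$ up to $\tau_0$. With Proposition \ref{hjb} this gives
$$\alpha\log\frac{W_\alpha(r_1,j)}{Z_1(j)}\le\sup_{0<r'\le r_1}\Bigl[\psi_\alpha(r')+\int_{r'}^{r_1}\Bigl(1-\frac{\delta_1}x\Bigr)dx\Bigr].$$
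Since $1-\delta_1/x\le\rho(x)\le\psi'(x)$ a.e. on $(0,\theta)$, the right side tends to $\psi(r_1)$. This proves the claim.

With $T=\alpha^{-1}\log(r/r_1)$ we now have
$$W_\alpha(r,0)\le\E_0^{v_r}\bigl[e^{r\int_0^Tc_t\,dt}W_\alpha(r_1,X_T)\bigr]\le w(0)e^{(H(r)+\epsilon)T}\sup_j\frac{W_\alpha(r_1,j)}{w(j)}\,.$$
Hence $\psi(r)-\psi(r_1)\le r\rho(r)\log(r/r_1)$. So $\psi'\le\rho$ a.e. on $(0,\theta)$, and Lemma \ref{lower} completes the proof.
\end{proof}

\section{\textbf{Sharpness of the Bounds}}

All our examples consist of the state $0$ and a family of finite corridors which start and end at $0$. Decisions are taken only at $0$. We fix $\delta>0$.

A \emph{design} consists of a finite set $\Sigma$ of actions, costs $c_0(u)\in[0,1]$ for $u\in\Sigma$, and a finite set of types. A type $p$ has a rational break point $\ell_p\in[0,1]$, a cost $\gamma_p\in[0,1]$, an exit rate $d_p$, and entry exponents $I_p(u)>0$ for $u\in\Sigma$. It is either \emph{long}, with $\delta<d_p\le\delta+1$, or \emph{short}, with $d_p=0$ and $\ell_p=1$. Put $C_p(\ell)=\min\{\ell,\ell_p\}+\gamma_p(\ell-\ell_p)^+$, and
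\begin{equation}\label{Gamma}
\Gamma_u(x)=\max\Bigl\{xc_0(u),\ \max_p\sup_{0<\ell\le1}\frac{xC_p(\ell)-d_p\ell-I_p(u)}\ell\Bigr\},\qquad\Gamma=\min_u\Gamma_u\,.
\end{equation}
The supremum is attained at $\ell=1$ or at $\ell=\ell_p>0$. Also $0\le\Gamma_u(x)\le x$.

To turn a design into a model, choose an integer $\mu$ such that all $\mu\ell_p$ are integers, and a set $\cN$ of positive integers with least element $N_1$. For each long type $p$ and each $N\in\cN$ there is a corridor of $\mu N$ states. For each short type there is one such corridor, with $N=N_1$. We call $N$ the length of the corridor. The dynamics and costs are as follows.
\begin{itemize}
\item Inside a corridor the chain moves one step forward at rate $\mu$, and the step from the last state leads to $0$. It also jumps directly to $0$ at rate $d_p$.
\item The cost is $1$ on the first $\ell_p\mu N$ states of the corridor, and $\gamma_p$ on the others.
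\item At $0$, under the action $u$, the cost is $c_0(u)$. The chain jumps to the first state of each corridor at rate $e^{-I_p(u)N}$.
\end{itemize}

\begin{lem}\label{curve}
Fix a design and $\epsilon\in(0,1/3)$. If $\mu$ and then $N_1$ are large enough, the following holds for every choice of $\cN$. The model satisfies \textbf{(A1)}--\textbf{(A5)} with the given $\delta$, the total rate out of $0$ is at most $\epsilon$, and
$$|H(x)-\Gamma(x)|\le3\epsilon,\qquad0<x\le\Theta\,.$$
If only the action $u$ is allowed, the same holds with $\Gamma_u$ in place of $\Gamma$.
\end{lem}

\begin{proof}
Let $B=\Theta+\delta+2$ and $\mu\ge\max\{2B,B^2/\epsilon\}$. Assumptions \textbf{(A1)}--\textbf{(A4)} and the bound on the rate out of $0$ are clear. For \textbf{(A5)} take $Z(0)=1$, and $Z=d_p/(d_p-\delta)$ on long corridors. On short corridors take $Z=(\mu/(\mu-\delta))^k$, where $k$ is the number of steps to $0$.

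For $\lambda\in[0,\Theta+1]$ let $y(j)=\E_j\exp\int_0^{\tau_0}(xc_t-\lambda)\,dt$. Then $y(0)=1$ and $(\Lambda+xc)y=\lambda y$ off $0$. By Jensen's inequality $\inf y>0$. Consider a corridor of type $p$ and length $N$. Let $c^{(k)}$ be the cost at its $k$th state, and put $z_k=d_p+\lambda-xc^{(k)}$, so that $|z_k|\le B$. At the first state $j$ of the corridor we have
\begin{equation}\label{y}
y(j)=P_{\mu N}+\frac{d_p}\mu\sum_{l=1}^{\mu N}P_l,\qquad P_l=\prod_{k\le l}\frac\mu{\mu+z_k}\,.
\end{equation}
Our choice of $\mu$ gives $e^{-z_k/\mu}\le\mu/(\mu+z_k)\le e^{-(z_k-\epsilon)/\mu}$. Hence, for $l=\mu N\ell$,
\begin{equation}\label{P}
e^{Nf(\ell)}\le e^{-I_p(u)N}P_l\le e^{N(f(\ell)+\epsilon\ell)},\qquad f(\ell)=xC_p(\ell)-(d_p+\lambda)\ell-I_p(u)\,.
\end{equation}

First take $\lambda=\Gamma_u(x)+3\epsilon$. Then
$$f(\ell)+\epsilon\ell\le\min\{-2\epsilon\ell,\ (\Theta+1)\ell-I_p(u)\}\le-\eta\,,$$
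where $\eta>0$ does not depend on $x$, $\ell$, $p$ or $u$. By \eqref{y} and \eqref{P},
$$\sum_{j\ne0}\lambda_{0j}(u)y(j)\le\sum_p\sum_{N\ge N_1}(1+d_pN)e^{-\eta N}\le\epsilon$$
if $N_1$ is large. So $(\Lambda^u+xc)y\le\lambda y$ at $0$ as well. Dynkin's formula gives $H(x)\le\Gamma_u(x)+3\epsilon$.

Next take $\lambda=\Gamma(x)-3\epsilon$, which we may assume to be nonnegative. Let $\varphi=y$ at $0$ and on the corridors of length $N_1$, and let $\varphi=0$ elsewhere. Then $\varphi$ is bounded and $F_x\varphi\ge\lambda\varphi$ off $0$. Consider an action $u$ at $0$. If $xc_0(u)\ge\lambda+\epsilon$, then $(\Lambda^u+xc)\varphi(0)\ge\lambda$. Otherwise $f(\ell)\ge3\epsilon\ell$ for some type $p$ and some positive $\ell\in\{\ell_p,1\}$. If $\ell<1$ then this type is long. By \eqref{y} and \eqref{P}, its corridor of length $N_1$ contributes at least $(\delta/\mu)e^{3\epsilon\ell N_1}$ to $\sum_{j\neq0}\lambda_{0j}(u)\varphi(j)$. For large $N_1$ this exceeds $\Theta+2$. Thus $F_x\varphi\ge\lambda\varphi$ everywhere, and Dynkin's formula gives $H(x)\ge\lambda$.

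The last assertion is the case $\Sigma=\{u\}$.
\end{proof}

From now on $\mu$ and $N_1$ are chosen as in Lemma \ref{curve}. Let $\omega(\epsilon)=\int_0^\Theta\min\{1,3\epsilon/x\}\,dx$, which tends to $0$ with $\epsilon$. By the lemma,
\begin{equation}\label{omega}
\Bigl|\int_0^\theta\rho(x)\,dx-\int_0^\theta\frac{\Gamma(x)}x\,dx\Bigr|\le\omega(\epsilon)\,.
\end{equation}
The next lemma shows that corridors with length of order $1/\alpha$ affect the discounted value.

\begin{lem}\label{exc}
Let $u$ be any minimiser in \eqref{HJB} at $(r,0)$. Then $\psi_\alpha'(r)\ge c_0(u)-\epsilon/r$. Moreover, let $p$ be a long type and $T>0$. Let $\alpha\to0$ along a sequence for which there are $N\in\cN$ with $\alpha N\to T$. Then, uniformly in $r\in(0,\Theta]$ and $t\in[0,T]$,
\begin{equation}\label{gain}
\psi_\alpha(r)\ge\psi_\alpha(re^{-t})+\int_0^tre^{-\xi}C_p'(\xi/T)\,d\xi-d_pt-I_p(u)T-o(1)\,.
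\end{equation}
\end{lem}

\begin{proof}
The first assertion follows from \eqref{HJB} at $0$, since the rate out of $0$ is at most $\epsilon$.

Let $j$ be the first state of the corridor of type $p$ and length $N$. By \eqref{onejump},
$$\psi_\alpha(r)\ge\psi_\alpha(r,j)-I_p(u)T-o(1)\,.$$
By Proposition \ref{hjb}, $W_\alpha(r,j)=\E_j[e^{A_{\tau_0}}W_\alpha(x_{\tau_0},0)]$. Up to $\tau_0$ the chain is driven by a Poisson process of rate $\mu$ and an independent exponential time $\zeta$ of rate $d_p$.

Fix $\eta>0$. With probability tending to $1$, the Poisson process takes at least $(\ell_pT-\eta)/\alpha$ units of time to make $\ell_p\mu N$ steps, and at least $(T-\eta)/\alpha$ to make $\mu N$ steps. For $t\le T-2\eta$, intersect this event with $\{t/\alpha\le\zeta\le t/\alpha+1\}$. The intersection has probability at least a positive constant times $e^{-d_pt/\alpha}$. On it, for small $\alpha$, we have $\tau_0=\zeta$ and
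$$\alpha A_{\tau_0}\ge\int_0^tre^{-\xi}C_p'(\xi/T)\,d\xi-\Theta\eta,\qquad W_\alpha(x_{\tau_0},0)\ge e^{-\Theta}W_\alpha(re^{-t},0)\,.$$
This proves \eqref{gain} for $t\le T-2\eta$, with the additional error $\Theta\eta$. The right side of \eqref{gain} is Lipschitz in $t$, uniformly in $\alpha$ and $r$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

If the lengths are widely spaced, there are also discount rates at which no corridor has a length of order $1/\alpha$.

\begin{lem}\label{sparse}
There is an infinite set $\cN$ with least element $N_1$ such that
$$\liminf_{\alpha\to0}\psi_\alpha(\theta)\le\int_0^\theta\frac{\Gamma(x)}x\,dx+\omega(\epsilon)\qquad\text{for all }\theta\in(0,\Theta]\,.$$
\end{lem}

\begin{proof}
Suppose that $N_1<\dots<N_k$ have been chosen. Mark by a superscript $k$ the finite model with $\cN=\{N_1,\dots,N_k\}$. By Proposition \ref{finite}(a) and \eqref{omega}, there is $\alpha_k\le1/k$ such that
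$$\psi^k_{\alpha_k}(\theta)\le\int_0^\theta\frac{\Gamma(x)}x\,dx+\omega(\epsilon)+\frac1k\qquad\text{for all }\theta\le\Theta\,.$$
Use the optimal control of this finite model in the full model. The two chains can be coupled to agree until the first entry into a corridor of length at least $N_{k+1}$. Such entries occur at a rate at most $q$, where $q\to0$ as $N_{k+1}\to\infty$, whatever the later lengths are. So for $\alpha=\alpha_k$ and every $t$,
$$W_\alpha(\theta,0)\le\exp(\Theta e^{-\alpha t}/\alpha)\,W^k_\alpha(\theta,0)+qt\,e^{\Theta/\alpha}\,.$$
Choose $t$ and then $N_{k+1}$ so that the right side is at most $2W^k_\alpha(\theta,0)$ for all $\theta\le\Theta$. The sequence $(\alpha_k)$ gives the assertion.
\end{proof}

We now prove the main theorem of this section.

\begin{thm}\label{sharp}
Let $\delta>0$ and $\eta>0$. Let $\rho$ be any admissible curve on $[0,\Theta]$, and let $\bar\chi$ be its least supersolution. There are two models with finitely many actions which satisfy \textbf{(A1)}--\textbf{(A5)} with this $\delta$, whose optimal average costs are within $\eta$ of $\rho$ on $(0,\Theta]$, and which have the following properties for all $\theta\in(0,\Theta]$ and all $i$.

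\noindent(i) In the first model,
$$\liminf_{\alpha\to0}\alpha\theta V_\alpha(\theta,i)\le\int_0^\theta\rho(s)\,ds+\eta,\qquad\limsup_{\alpha\to0}\alpha\theta V_\alpha(\theta,i)\ge\bar\chi(\theta)-\eta\,.$$
(ii) In the second model, $\liminf_{\alpha\to0}\alpha\theta V_\alpha(\theta,i)\ge\bar\chi(\theta)-\eta$.
\end{thm}

\begin{proof}
\textbf{Step 1: The design.} Let $n\ge4$ and $\epsilon=1/n$. Take $\Sigma=\{\Theta/n,2\Theta/n,\dots,\Theta\}$ and $c_0(s)=\rho(s)$. Put $k(s)=(\kappa(s)-\delta)^+$. To each $s\in\Sigma$ we attach the following types:
\begin{itemize}
\item one short type, with $\gamma_p=1$ and $I_p(s)=\kappa(s)+\epsilon$;
\item for each $\ell_p\in\{0,1/n,\dots,1\}$, one long type with $\gamma_p=1-k(s)/s$, $d_p=\delta+\epsilon$ and $I_p(s)=\ell_pk(s)+\epsilon$.
\end{itemize}
Under actions other than $s$ these types have entry exponent $\Theta+1$, so they do not contribute to \eqref{Gamma}. For (i) we take $\cN$ from Lemma \ref{sparse}. For (ii) we take all integers $N\ge N_1$. Let $\rho_n$ be the optimal average cost of the resulting model.

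\textbf{Step 2: The average cost.} For $s\in[0,\Theta]$ let
$$\tilde b_s(x)=1-\frac\delta x-\frac{k(s)}{\max\{x,s\}}\,.$$
Then $\tilde b_s\le a_s$, and $\tilde b_s=b_s$ if $\kappa(s)\ge\delta$. For a long type attached to $s$ and for $\ell\in\{\ell_p,1\}$,
$$xC_p(\ell)-d_p\ell-I_p(s)\le\ell_p\bigl(x-\delta-k(s)\bigr)+(\ell-\ell_p)(x\gamma_p-\delta)\le\ell\,x\tilde b_s(x)\,.$$
Since $xa_s(x)=\max\{x\rho(s),x-\kappa(s)\}$, it follows that
$$xa_s(x)-\epsilon\le\Gamma_s(x)\le xa_s(x)\,.$$
Also $0\le\min_{s\in\Sigma}xa_s(x)-x\rho(x)\le\Theta/n$, because $\kappa$ is $1$-Lipschitz. By Lemma \ref{curve}, $x\rho_n(x)\to x\rho(x)$ uniformly. The functions $\rho_n$ are nondecreasing, and $\rho_n\ge\rho(0)$ because all the costs are at least $\rho(0)$. Hence $\rho_n\to\rho$ uniformly on $(0,\Theta]$. For large $n$, Lemma \ref{sparse} gives the first inequality in (i).

\textbf{Step 3: Long excursions.} Let $T=\sqrt n$. Call a discount limit of the $n$th model \emph{good} if it is obtained along a sequence for which there are $N\in\cN$ with $\alpha N\to T$. Good limits exist in case (i), and every discount limit is good in case (ii). Let $\chi_n$ be any good limit. It suffices to show that every limit point $\chi$ of $(\chi_n)$ is a supersolution for $\rho$. Indeed, by compactness all good limits are then at least $\bar\chi-\eta$ when $n$ is large.

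Choose $\alpha_n$ in the sequence defining $\chi_n$ so small that $\psi_n:=\psi_{\alpha_n}$ is within $1/n$ of $\chi_n$, and that the error $o(1)$ in \eqref{gain} is at most $1/n$ for all types. Let $s_n(r)=\mathbf u^*_{\alpha_n}(r,0)$. Let $r'<r$ be such that $t=\log(r/r')\le T$, and write $s=s_n(r)$ and $x=re^{-\xi}$. Put $t_*=\min\{t,\log^+(r/s)\}$. Among the long types attached to $s$ choose the one with $\ell_pT\le t_*<(\ell_p+1/n)T$. Then
\begin{align*}
\int_0^txC_p'(\xi/T)\,d\xi-\delta t-\ell_pk(s)T&=\int_0^t(x\gamma_p-\delta)\,d\xi+\int_0^{\ell_pT}k(s)\Bigl(\frac xs-1\Bigr)d\xi\\
&\ge\int_0^t\Bigl[x\gamma_p-\delta+k(s)\Bigl(\frac xs-1\Bigr)^+\Bigr]d\xi-\frac{\Theta T}n\,.
\end{align*}
The expression in square brackets equals $x\tilde b_s(x)$. So Lemma \ref{exc} gives
\begin{equation}\label{approx}
\psi_n(r)-\psi_n(r')\ge\int_{r'}^r\tilde b_{s_n(r)}(x)\,dx-\frac{\Theta+3}{\sqrt n},\qquad\psi_n'(r)\ge\rho(s_n(r))-\frac1{nr}\,.
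\end{equation}

\textbf{Step 4: Passage to the limit.} Pass to a subsequence along which $\chi_n$, and hence $\psi_n$, converges to $\chi$. By Lemma \ref{lower}, $\chi_n'\ge\rho_n$, so $\chi'\ge\rho$ a.e. By \eqref{fat2} and \eqref{approx}, for a.e. $r$ the sequence $s_n(r)$ has a limit point $s$ such that
$$\chi'(r)\ge\rho(s),\qquad\chi(r)-\chi(r')\ge\int_{r'}^r\tilde b_s(x)\,dx\quad\text{for all }0<r'<r\,.$$
Fix such an $r$, at which also $\chi'(r)\ge\rho(r)$. There are three cases.
\begin{itemize}
\item If $\kappa(s)\ge\delta$, then $\tilde b_s=b_s$ and $s$ is safe at $r$.
\item If $\kappa(s)<\delta<\kappa(r)$, choose $s'\in(s,r)$ with $\kappa(s')=\delta$. Then $b_{s'}=\tilde b_s$, so $s'$ is safe at $r$, and $\rho(s')\le\rho(r)$.
\item If $\kappa(r)\le\delta$, then $b_r\le\rho\le\chi'$ a.e. on $(0,r)$ by \eqref{slope} and \eqref{m}. So $r$ is safe at $r$.
\end{itemize}
In each case $\chi'(r)\ge R_\chi(r)$. Thus $\chi$ is a supersolution.
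\end{proof}

\begin{rem}
Take $\Theta=1$ and $\rho(s)=s/2$. By Proposition \ref{explicit} the two bounds agree exactly when $\theta\le\sqrt{2\delta}$. For small $\delta$ this goes far beyond the small cost condition. At $\theta=1$ the lower bound is $1/4$, while the upper bound tends to $\chi_0(1)\approx0.363$ as $\delta\to0$.
\end{rem}

Finally we show that the range $\theta\le\delta$ in Corollary \ref{taub} cannot be enlarged, and that beyond it the vanishing discount method can give the wrong control.

\begin{thm}\label{threshold}
Let $\theta>\delta>0$. There are models satisfying \textbf{(A1)}--\textbf{(A5)} with this $\delta$ which have the following properties.

\noindent(i) The first has no control, and $\alpha V_\alpha(\theta,i)$ does not converge as $\alpha\to0$ for any $i$.

\noindent(ii) The second has two actions $\mathsf A$ and $\mathsf B$ at the state $0$, and no other choices. The stationary control $\mathsf B$ is average optimal for the parameter $\theta$, and $\mathsf A$ is not. For all sufficiently small $\alpha$, the only minimiser in \eqref{HJB} at $(\theta,0)$ is $\mathsf A$.
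\end{thm}

\begin{proof}
Take $\Theta=\theta$. In both examples the cost at $0$ is zero, and $\epsilon$ is chosen last.

(i) Choose $I>0$ and $T>0$ with $e^{-T}(\theta-I)>\delta+I$. Take a single long type with $\ell_p=1/2$, $\gamma_p=1-2I/\theta$, $d_p=\delta+\epsilon$ and entry exponent $I$. Take $\cN$ from Lemma \ref{sparse}. For $x\le\theta$ the supremum in \eqref{Gamma} is attained at $\ell=1$, so
$$\Gamma(x)=\bigl(x(1-I/\theta)-d_p-I\bigr)^+.$$
For small $\epsilon$ this is positive on $[\theta e^{-T},\theta]$. Since $C_p'$ differs from $1-I/\theta$ by $+I/\theta$ on $(0,1/2)$ and by $-I/\theta$ on $(1/2,1)$,
$$\int_0^T\theta e^{-\xi}C_p'(\xi/T)\,d\xi-(d_p+I)T=\int_{\theta e^{-T}}^\theta\frac{\Gamma(x)}x\,dx+I\bigl(1-e^{-T/2}\bigr)^2.$$
Apply \eqref{gain} with $r=\theta$, $t=T$ and $\alpha=T/N$. By Lemma \ref{lower} and \eqref{omega},
$$\limsup_{\alpha\to0}\psi_\alpha(\theta)\ge\int_0^\theta\frac{\Gamma(x)}x\,dx-\omega(\epsilon)+I\bigl(1-e^{-T/2}\bigr)^2.$$
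For small $\epsilon$ this exceeds the bound on the lower limit in Lemma \ref{sparse}.

(ii) Fix $\nu\in(\delta,\theta)$ and let $T=\log(\theta/\nu)$. Choose $\gamma\in(0,1)$ such that
\begin{equation}\label{choice}
\theta\gamma-\delta<\theta-\nu,\qquad\int_\nu^\theta\Bigl(\gamma-\frac\delta x\Bigr)dx>\int_\nu^\theta\Bigl(1-\frac\nu x\Bigr)dx\,.
\end{equation}
Any $\gamma$ slightly smaller than $1-(\nu-\delta)/\theta$ will do. Take a short type with entry exponent $\nu$ under $\mathsf A$. Take a long type with $\ell_p=0$, $\gamma_p=\gamma$, $d_p=\delta+\epsilon$, and entry exponent $\epsilon$ under $\mathsf B$. The other two exponents are $\theta+1$, and $\cN$ consists of all integers $N\ge N_1$. Then
$$\Gamma_{\mathsf A}(x)=(x-\nu)^+,\qquad\Gamma_{\mathsf B}(x)=(x\gamma-\delta-2\epsilon)^+.$$
By Lemma \ref{curve} and \eqref{choice}, for small $\epsilon$ the average cost of $\mathsf B$ at $\theta$ is strictly smaller than that of $\mathsf A$. By Proposition \ref{average}, $\mathsf B$ is optimal.

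Suppose that $\mathsf B$ is a minimiser at $(\theta,0)$ along some sequence $\alpha\to0$. Along this sequence, \eqref{gain} with $t=T$ gives
$$\liminf\psi_\alpha(\theta)\ge\int_\nu^\theta\Bigl(\gamma-\frac\delta x\Bigr)dx-2\epsilon T\,.$$
On the other hand, $\psi_\alpha(\theta)$ is at most its value in the model where only $\mathsf A$ is allowed. In that model $\kappa(\nu)\ge\nu-3\epsilon$. So Theorem \ref{bounds} and Proposition \ref{explicit}(iii) give
$$\limsup\psi_\alpha(\theta)\le\theta-(\nu-3\epsilon)(1+T)=\int_\nu^\theta\Bigl(1-\frac\nu x\Bigr)dx+3\epsilon(1+T)\,.$$
For small $\epsilon$ these two inequalities contradict \eqref{choice}.
\end{proof}

\section{\textbf{Conclusion}}

For irreducible chains with bounded rates and costs which satisfy a simultaneous Doeblin condition, we have found the range that the average cost curve and the Doeblin rate allow for the vanishing discount limit. The small cost condition is not needed for the existence of average optimal controls. It is, however, the exact condition on $\theta$ and $\delta$ under which \eqref{formula} holds for every model. Above this threshold the limit may not exist, and the vanishing discount method may produce a control which is not average optimal. This accounts for the difficulty noted in \cite{GS}.

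Our sharpness theorem allows a small perturbation of the curve $\rho$, and we have not determined which curves can be realised exactly for a given $\delta$. The models in Theorem \ref{sharp} use control in an essential way, so a smaller upper bound may hold for uncontrolled chains. Unbounded costs and rates also remain to be studied.

\end{document}
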